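\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\sph}{\mathbb{S}^{d-1}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hf}{h^{\mathrm{f}}}
\newcommand{\he}{h^{\mathrm{e}}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\title{The Distortion of the Sliced Earth Mover's Distance: Sharp Exponents through Integrality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning methods for point clouds and persistence diagrams often replace the earth mover's distance by its sliced version, which is computed by sorting one-dimensional projections. The best known bound on the distortion caused by this replacement is quadratic in the number $n$ of points.

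We prove that the distortion is $n^{1-1/d+o(1)}$ in every fixed dimension $d\geq2$, and $n^{1+o(1)}$ if the dimension is unrestricted. In particular, the metric of the sliced Wasserstein kernel for persistence diagrams has distortion $n^{1/2+o(1)}$. For the upper bound, we count points in a moving cube and use that an integer-valued function cannot follow a smooth slope. We then show that $n^{2-1/d+o(1)}$ random projections preserve all sliced distances at once. The resulting permutation-invariant embedding into $\ell_1$ is optimal, up to a constant factor, among all embeddings by sorted projections.
\end{abstract}

\section{Introduction}

A representation of data is useful for metric-based learning to the extent that it preserves distances. For unordered collections of points, a standard metric is the $1$-Wasserstein or earth mover's distance. It is expensive to compute, and its exponential is in general not a positive definite kernel. The sliced distance \cite{RPDB11} avoids both problems by averaging over one-dimensional projections, on which optimal transport reduces to sorting. Slicing underlies the kernel of \cite{CCO17} for persistence diagrams, as well as permutation-invariant layers for multisets and graphs \cite{BHS25,AD25}. It is therefore natural to ask how much of the geometry survives.

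For general measures the two distances are not bi-Lipschitz equivalent \cite{BG21}. On a ball they satisfy H\"older inequalities \cite{Bon13}, whose sharp exponents have recently been found \cite{CFMW25,NS26,Zig26}. Such inequalities give no bound on the ratio of the distances when these are small. On clouds of $n$ points the ratio is bounded, but its growth with $n$ has remained open. Carri\`ere, Cuturi and Oudot \cite{CCO17} proved the bound $O(n^2)$ in the plane, which is the discriminativity guarantee for their kernel. For the quadratic transport cost, Dym, Wellershoff, Tsoukanis, Levy and Balan \cite{DWT25} proved the upper bound $O(n^2)$ in all dimensions and the lower bound $\Omega(\sqrt n)$. For the earth mover's distance we are aware of neither a subquadratic upper bound nor a polynomial lower bound. In this work we determine the exponent for this distance in every dimension.

Our proofs use three known tools. These are the description of the earth mover's distance by dyadic scales \cite{SJ08}, the average decay of Fourier transforms of polytopes \cite{BCT97}, and the selection of transversal directions from multilinear harmonic analysis \cite{BG11}. They leave open the possibility that two clouds differ by a thin oscillating layer, which only a few directions detect. The new step is to exclude this by the integrality of point counts.

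Section~\ref{sec:notation} fixes the notation. In Section~\ref{sec:distortion} we define the distortion and state its growth rate as Theorem~\ref{thm:main}. Section~\ref{sec:applications} derives the consequences for persistence diagrams (Theorem~\ref{thm:diagrams}) and for finitely many random projections (Theorem~\ref{thm:rip}). Section~\ref{sec:control} reduces Theorem~\ref{thm:main} to four Lemmata, whose complete proofs are given in the appendices. Remaining questions are collected in Section~\ref{sec:conclusion}.

\section{Notation and Assumptions}\label{sec:notation}

\begin{assumption}\label{ass:clouds}
We have $n,d\geq2$. A \emph{cloud} is a multiset of $n$ points in $\rr^d$. Points may be repeated, and there is no restriction on their diameter or separation.
\end{assumption}

We write $|\cdot|$ for the Euclidean norm. The \emph{earth mover's distance} of two clouds $X=\{x_i\}_{i=1}^n$ and $Y=\{y_i\}_{i=1}^n$ is
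\begin{align*}
\W(X,Y):=\min_{\pi}\sum_{i=1}^n|x_i-y_{\pi(i)}|\,,
\end{align*}
where $\pi$ runs over all permutations. For $a\in\rr^d$, let $\mathrm{sort}_a(X)\in\rr^n$ list the numbers $\ip{a}{x_i}$ in increasing order. With the uniform probability measure $d\theta$ on $\sph$, the \emph{sliced distance} is
\begin{align*}
\SW(X,Y):=\int_{\sph}\W_\theta(X,Y)\,d\theta\,,\quad\text{where}\quad \W_a(X,Y):=\|\mathrm{sort}_a(X)-\mathrm{sort}_a(Y)\|_1\,.
\end{align*}
Both distances depend only on the signed measure $\sigma:=\sum_i\delta_{x_i}-\sum_i\delta_{y_i}$. For $\W$ this follows from Kantorovich--Rubinstein duality. For $\SW$ it follows from the identity
\begin{align}\label{eq:discrepancy}
\W_\theta(X,Y)=\int_\rr|D_\theta(t)|\,dt\,,\quad\text{where}\quad D_\theta(t):=\sigma\big(\{x:\ip{\theta}{x}\leq t\}\big)
\end{align}
is the \emph{halfspace discrepancy}. Since $\sigma$ has total mass zero, $D_\theta$ has compact support. With the convention $\hat f(\xi)=\int f(x)e^{-i\ip{\xi}{x}}dx$, we have
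\begin{align}\label{eq:slice}
\hat\sigma(s\theta)=is\,\widehat{D_\theta}(s)\,.
\end{align}
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and on an accuracy parameter $\epsilon$. Their values may change from line to line.

\section{Distortion of the Sliced Distance}\label{sec:distortion}

Projecting an optimal matching shows that $\SW\leq\kappa_d\W$, where $\kappa_d:=\int|\theta_1|\,d\theta$. Equality holds if $Y$ is a translate of $X$. The quality of the sliced distance is thus determined by the reverse inequality.

\begin{definition}
The \textbf{distortion} of the sliced distance on clouds of $n$ points in $\rr^d$ is
\begin{align*}
\Delta_d(n):=\sup_{X\neq Y}\frac{\kappa_d\,\W(X,Y)}{\SW(X,Y)}\,.
\end{align*}
\end{definition}

Our main result determines its growth exponent. The proof is given in Section~\ref{sec:control}.

\begin{theorem}\label{thm:main}
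For every $d\geq2$ and $\epsilon>0$ there are constants $c=c(d)>0$ and $C=C(d,\epsilon)$ such that, for all $n\geq2$,
\begin{align*}
c\,\frac{n^{1-1/d}}{(\ln n)^{d+1}}\;\leq\;\Delta_d(n)\;\leq\;C\,n^{1-1/d+\epsilon}\,.
\end{align*}
\end{theorem}

For clouds in a ball of radius $R$, the sharp H\"older inequality of \cite{CFMW25} reads $\W\leq C(nR)^{1-1/d}\,\SW^{1/d}$ in our normalization. It bounds $\W/\SW$ by $C(nR/\SW)^{1-1/d}$. Up to $n^\epsilon$, Theorem~\ref{thm:main} removes the unbounded quotient $R/\SW$ from this bound. It also settles the case of unrestricted dimension.

\begin{corollary}\label{cor:dimensionfree}
We have $\sup_{d\geq2}\Delta_d(n)=n^{1+o(1)}$ as $n\to\infty$.
\end{corollary}
\begin{proof}
The lower bound follows by taking $d$ large in Theorem~\ref{thm:main}. For the upper bound, let $g\in\rr^d$ be standard Gaussian. Then $\mathbb{E}\W_g=\mathbb{E}|g|\cdot\SW$ and $\kappa_d\,\mathbb{E}|g|=\mathbb{E}|g_1|\leq1$, so that $\kappa_d\W/\SW\leq\W/\mathbb{E}\W_g$.

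Fix $q\geq2$ and let $G$ be a standard Gaussian $q\times d$ matrix. For $v\neq0$ we have $\mathbb{P}(|Gv|\leq t|v|)\leq t^q$. We take $t=(2n^2)^{-1/q}$ and apply a union bound to the vectors $x_i-y_j$. This gives $\W(GX,GY)\geq t\,\W(X,Y)$ with probability at least $1/2$. For each unit vector $\theta\in\rr^q$, the vector $G^T\theta$ is distributed as $g$. Theorem~\ref{thm:main} in dimension $q$, with $\epsilon=1/q$, therefore yields
\begin{align*}
\mathbb{E}\W_g(X,Y)=\mathbb{E}\,\SW(GX,GY)\geq c(q)\,n^{-1-2/q}\,\W(X,Y)\,.
\end{align*}
The constant does not depend on $d$, and $q$ is arbitrary.
\end{proof}

\section{Persistence Kernels and Uniform Concentration of Sampled Slices}\label{sec:applications}

A \emph{persistence diagram} is a finite multiset of points above the diagonal of $\rr^2$. The distance $d_1(A,B)$ of two diagrams is the least cost of a partial matching. A matched pair costs its $\ell_\infty$-distance, and an unmatched point costs its $\ell_\infty$-distance to the diagonal. Let $p$ be the orthogonal projection onto the diagonal. The kernel of \cite{CCO17} is $\exp(-t\,\SW_{\mathrm{dg}})$ with $t>0$ and
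\begin{align*}
\SW_{\mathrm{dg}}(A,B):=\SW\big(A\cup p(B),\,B\cup p(A)\big)\,,
\end{align*}
where unions are taken with multiplicities.

\begin{theorem}\label{thm:diagrams}
For every $\epsilon>0$, all diagrams $A,B$ with at most $n$ points satisfy
\begin{align*}
c\,n^{-1/2-\epsilon}\,d_1(A,B)\leq\SW_{\mathrm{dg}}(A,B)\leq2\sqrt2\,d_1(A,B)\,.
\end{align*}
Moreover, there are such diagrams with $0<\SW_{\mathrm{dg}}(A,B)\leq C\,n^{-1/2}(\ln n)^3\,d_1(A,B)$.
\end{theorem}
\begin{proof}
Let $X=A\cup p(B)$ and $Y=B\cup p(A)$. A bijection between $X$ and $Y$ restricts to a partial matching of $A$ and $B$ of no larger cost. Conversely, given a partial matching, we join $a$ with $b$ and $p(b)$ with $p(a)$ for each matched pair, and we join each unmatched point with its projection. Hence $d_1(A,B)\leq\W(X,Y)\leq2\sqrt2\,d_1(A,B)$. After adding common points, $X$ and $Y$ have $2n$ points each, and the first claim follows from Theorem~\ref{thm:main}.

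For the second claim, let $A$ and $B$ be the two colour classes of the planar checkerboard in Lemma~\ref{lem:checkerboard} below, with the largest even $L$ such that $L^2/2\leq n$. We place it above the diagonal at distance at least one, with one axis orthogonal to the diagonal. Each column along this axis contains $L/2$ points of either colour. Thus $p(A)=p(B)$, and the projections cancel in $\sigma$. It follows that $\SW_{\mathrm{dg}}(A,B)\leq CL(\ln L)^3$. On the other hand, each of the $L^2/2$ points of $A$ costs at least $1/\sqrt2$ in $d_1(A,B)$.
\end{proof}

A single point and the empty diagram have the constant ratio $\SW_{\mathrm{dg}}/d_1=\sqrt2\kappa_2$. The distortion of $\SW_{\mathrm{dg}}$ is therefore $n^{1/2+o(1)}$.

In practice one draws independent uniform directions $\theta_1,\dots,\theta_m$ and evaluates
\begin{align*}
\SW_m(X,Y):=\frac1m\sum_{l=1}^m\W_{\theta_l}(X,Y)\,.
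\end{align*}
Clouds produced by a training procedure may depend on these directions. We therefore need concentration that is uniform over all clouds, with a relative error.

\begin{theorem}\label{thm:rip}
Let $\epsilon>0$, $s\in(0,1)$, $u\geq1$ and $m\geq Cs^{-2}\,n^{1-1/d+\epsilon}\,(n+u)$. Then, with probability at least $1-e^{-u}$, all clouds $X,Y$ satisfy
\begin{align*}
(1-s)\,\SW(X,Y)\leq\SW_m(X,Y)\leq(1+s)\,\SW(X,Y)\,.
\end{align*}
\end{theorem}
\begin{proof}
We reduce the claim to a lower bound on the norm of a function in terms of its parameters, as is done for shallow networks in \cite{GK20}. There the lower bound is an assumption, while here Theorem~\ref{thm:main} provides it. By homogeneity it suffices to treat the class $\mathcal F$ of functions $\theta\mapsto\W_\theta(X,Y)$ with $\W(X,Y)=1$. They take values in $[0,1]$. Their means are at least $\mu:=c\,n^{-(1-1/d+\epsilon/2)}$, and we may assume $\mu\leq1/2$.

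To bound the pseudo-dimension $v$ of $\mathcal F$, fix $N$ directions and $N$ thresholds. Recall that $K$ affine functions on $\rr^{2nd}$ have at most $(2K+1)^{2nd}$ sign patterns. The orders of the $2n$ projected points in all $N$ directions are determined by the signs of at most $2n^2N$ linear functions of $(X,Y)\in\rr^{2nd}$. Once these signs are fixed, the $N$ function values are linear in $(X,Y)$. Shattering thus requires $2^N\leq\big((4n^2N+1)(2N+1)\big)^{2nd}$, which gives $v\leq Cn\ln n$.

By \cite[Theorem~5]{LLS01}, the following holds for $\alpha\in(0,1)$ and any class of $[0,1]$-valued functions of pseudo-dimension $v$. If $m\geq C\alpha^{-2}\mu^{-1}(v\ln(1/\mu)+u)$, then with probability at least $1-e^{-u}$ all empirical means $\mathbb{E}_mf$ satisfy
\begin{align*}
|\mathbb{E}_mf-\mathbb{E}f|\leq\alpha\,(\mathbb{E}_mf+\mathbb{E}f+\mu)\,.
\end{align*}
By continuity in $(X,Y)$, it suffices to apply this to a countable dense subclass. With $\alpha=s/4$ and $\mu\leq\mathbb{E}f$ we obtain $|\mathbb{E}_mf-\mathbb{E}f|\leq s\,\mathbb{E}f$. The logarithms are absorbed by $n^{\epsilon/2}$.
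\end{proof}

Vectors $a_1,\dots,a_m\in\rr^d$ define the \emph{sorting embedding} $X\mapsto(\mathrm{sort}_{a_l}(X))_{l=1}^m$ of \cite{BHS25}. We regard it as a map from the clouds with the metric $\W$ into $\ell_1^{nm}$. Its distortion is the quotient of its best upper and lower Lipschitz constants.

\begin{corollary}
Every sorting embedding has distortion at least $\Delta_d(n)$. With $m\geq Cn^{2-1/d+\epsilon}$ random directions, the distortion is at most $3\Delta_d(n)$ with probability at least $1-e^{-n}$.
\end{corollary}
\begin{proof}
Suppose that $\alpha\W\leq\sum_l\W_{a_l}\leq\beta\W$ on all clouds. Averaging over common rotations of $X$ and $Y$ gives $\alpha\W\leq(\sum_l|a_l|)\,\SW\leq\beta\W$, so $\beta/\alpha\geq\Delta_d(n)$. The second claim is Theorem~\ref{thm:rip} with $s=1/2$ and $u=n$.
\end{proof}

\section{Directional Control of the Halfspace Discrepancy}\label{sec:control}

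We turn to the proof of Theorem~\ref{thm:main} and assume $\epsilon\leq1/2$. Fix a smooth radial function $\chi:\rr^d\to[0,1]$ that equals one for $|\xi|\leq1$ and vanishes for $|\xi|\geq2$, and set $\psi(\xi):=\chi(\xi)-\chi(2\xi)$. For an integrable function or finite measure $f$ and $j\in\zz$, we define the \emph{frequency components} $f_{\leq j}$ and $f_j$ by
\begin{align*}
\widehat{f_{\leq j}}(\xi)=\chi(2^{-j}\xi)\hat f(\xi)\quad\text{and}\quad\widehat{f_j}(\xi)=\psi(2^{-j}\xi)\hat f(\xi)\,.
\end{align*}
The component $\sigma_j$ accounts for a transport cost of order $2^{-j}\|\sigma_j\|_1$. We first select a frequency that carries a large part of the cost, and beyond which these contributions decay geometrically.

\begin{lemma}\label{lem:scale}
Let $X\neq Y$. After a common dilation of both clouds, the number $w:=\|\sigma_0\|_1$ satisfies
\begin{align*}
c\leq w\leq Cn\quad\text{and}\quad\W(X,Y)\leq Cn^{2\epsilon}w\,,
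\end{align*}
and for all $j\in\zz$ we have $\|\sigma_j\|_1\leq2^{(1-\epsilon)j}w$ and $\|\sigma_{\leq j}\|_1\leq C\,2^{(1-\epsilon)j}w$.
\end{lemma}

The proof is given in Appendix~\ref{app:scale}. Since $\W/\SW$ is invariant under dilations, we use this normalization from now on.

To localize the discrepancy, let $\nu:=d+d/\epsilon$, and let $\omega$ be the probability density on $\rr^d$ proportional to $(1+|x|)^{-\nu}$. Let $\omega_1$ be its one-dimensional marginal. For $z\in\rr^d$ and a Borel set $\Gamma\subset\sph$, we define
\begin{align*}
\eta(z,\Gamma):=\int_\Gamma\big(\omega_1*|D_\theta|\big)(\ip{\theta}{z})\,d\theta\,.
\end{align*}
This measures the discrepancy of hyperplanes that pass near $z$ and have their normal in $\Gamma$. For an orthogonal matrix $V\in O(d)$, let $\Gamma_V$ consist of the unit vectors within distance $1/(2\sqrt d)$ of a column of $V$ or of $-V$. The next Lemma is the core of the proof. It states that the difference of the clouds is visible near the axes of \emph{every} orthonormal frame.

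\begin{lemma}\label{lem:visible}
There is a Borel set $\Omega\subset\rr^d$ with $\mathrm{vol}(\Omega)\leq Cn^{1+\epsilon}$ and $\int_\Omega|\sigma_0|\geq w/2$ such that, for all $z\in\Omega$ and $V\in O(d)$,
\begin{align*}
\eta(z,\sph)\geq c\,|\sigma_0(z)|\quad\text{and}\quad\eta(z,\Gamma_V)\geq\frac{c}{(\ln n)^d}\,\min\big(1,|\sigma_0(z)|\big)\,.
\end{align*}
\end{lemma}
\begin{proof}[Proof sketch (complete proof in Appendices~\ref{app:cube} and~\ref{app:integrality})]
Let $h(x)$ be the $\sigma$-measure of a unit cube with centre $x$ and axes close to those of $V$. The low frequencies of $h$ have a slope of order $|\sigma_0(z)|$ somewhere near $z$. Since $h$ is integer-valued, the high frequencies must turn this slope into a staircase. They split into a part caused by the facets of the cube and a part caused by its lower-dimensional faces. By the decay in Lemma~\ref{lem:scale}, the gradient of the second part is too small to create the steps. Hence the first part is large. On average over small rotations of the cube, it is controlled by $\eta(z,\Gamma_V)$.
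\end{proof}

Visibility from every frame gives $d$ transversal families of hyperplanes at each point of $\Omega$. This limits the size of $\sigma_0$ in terms of the sliced distance.

\begin{lemma}\label{lem:transversal}
The set $\Omega$ of Lemma~\ref{lem:visible} satisfies
\begin{align*}
\int_\Omega|\sigma_0(z)|\,\min\big(1,|\sigma_0(z)|\big)^{d-1}\,dz\leq C\,(\ln n)^{d(d-1)}\,\SW(X,Y)^d\,.
\end{align*}
\end{lemma}

We prove this in Appendix~\ref{app:transversal}. The lower bound in Theorem~\ref{thm:main} comes from a checkerboard, which we analyse in Appendix~\ref{app:checkerboard}.

\begin{lemma}\label{lem:checkerboard}
Let $L\geq2$ be even. Let $X$ and $Y$ consist of the points of $\{0,\dots,L-1\}^d$ with even and odd coordinate sum, respectively. Then $\W(X,Y)\geq L^d/2$ and $\SW(X,Y)\leq C(d)\,L\,(\ln L)^{d+1}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every $P\geq0$ satisfies $P=\big(P\min(1,P)^{d-1}\big)^{1/d}\max(1,P)^{1-1/d}$. We apply this to $P=|\sigma_0(z)|$ and use H\"older's inequality on $\Omega$. With Lemmata~\ref{lem:visible} and~\ref{lem:transversal} and $w\leq Cn$, this gives
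\begin{align*}
\frac w2\leq C(\ln n)^{d-1}\,\SW(X,Y)\,\big(\mathrm{vol}(\Omega)+w\big)^{1-1/d}\leq C\,n^{1-1/d+2\epsilon}\,\SW(X,Y)\,.
\end{align*}
By Lemma~\ref{lem:scale} we conclude that $\W\leq Cn^{1-1/d+4\epsilon}\,\SW$. Replacing $\epsilon$ by $\epsilon/4$ proves the upper bound.

For the lower bound we may assume $n\geq2^{d-1}$, since $\Delta_d(n)\geq1$. We take the largest even $L$ with $L^d/2\leq n$, and add common points to the clouds of Lemma~\ref{lem:checkerboard} until both have $n$ points. This changes neither distance. Hence $\Delta_d(n)\geq cL^{d-1}/(\ln L)^{d+1}$, where $L$ is of order $n^{1/d}$.
\end{proof}

\section{Conclusion and Outlook}\label{sec:conclusion}

We have shown that slicing distorts the earth mover's distance of $n$-point clouds in $\rr^d$ by $n^{1-1/d+o(1)}$ (Theorem~\ref{thm:main}). For the sliced Wasserstein kernel on persistence diagrams, this replaces the exponent $2$ by the optimal exponent $1/2$. In fixed dimension, a subquadratic number of random projections attains the distortion of the exact sliced distance up to a constant factor, and no choice of projections does better.

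Our bounds match in the exponent only. The factor $n^\epsilon$ arises mainly from the choice of scale in Lemma~\ref{lem:scale}, and we do not know whether a power of $\ln n$ can replace it. We have not tracked the dependence of the constants on $d$ and $\epsilon$. It also remains open how many projections are necessary in Theorem~\ref{thm:rip}.

\section*{Broader Impact}

Sliced distances are used to compare shapes and topological summaries of data. Our results quantify the worst-case error of such comparisons and identify finely interleaved regular patterns as nearly the worst inputs. They make no statement about the typical error on a particular data set.

\appendices

\section{Selection of the Scale}\label{app:scale}

The \emph{kernel} of a Fourier multiplier is its inverse Fourier transform. We denote the kernel of $\chi(2^{-j}\cdot)$ by $\varphi_j$. We also fix a radial $\tilde\psi\in C_c^\infty(\rr^d\setminus\{0\})$ that equals one on the support of $\psi$.

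\begin{proof}[Proof of Lemma~\ref{lem:scale}]
We first dilate the clouds such that $\W(X,Y)=1$. We have $\|\varphi_j\|_1\leq C$ and $\|\varphi_j(\cdot-x)-\varphi_j(\cdot-y)\|_1\leq C2^j|x-y|$. Summing over an optimal matching and using $\sigma_j=\sigma_{\leq j}-\sigma_{\leq j-1}$ gives
\begin{align}\label{eq:apriori}
\|\sigma_{\leq j}\|_1+\|\sigma_j\|_1\leq C\min(n,2^j)\,.
\end{align}

Every matching costs at least one also in the truncated metric $\min(1,|x-y|)$. Indeed, either it has an edge of length at least one, or the truncation does not affect it. By Birkhoff's theorem and Kantorovich--Rubinstein duality for this metric, there is a $1$-Lipschitz function $f:\rr^d\to[-1,1]$ with $\int f\,d\sigma\geq1$.

The kernel of $\tilde\psi(2^{-j}\cdot)$ has mean zero, so its convolution with $f$ is bounded by $C2^{-j}$. Convolution with this kernel leaves $\sigma_j$ unchanged, and hence $|\int f\sigma_j|\leq C2^{-j}\|\sigma_j\|_1$. By \eqref{eq:apriori} there is a constant $j_0$ with $\|\sigma_{\leq-j_0}\|_1\leq1/2$. Since $\int f\sigma_{\leq j}\to\int f\,d\sigma$ as $j\to\infty$, we obtain
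\begin{align}\label{eq:besov}
\sum_{j>-j_0}2^{-j}\|\sigma_j\|_1\geq c\,.
\end{align}

By \eqref{eq:apriori}, the sequence $2^{-(1-\epsilon)j}\|\sigma_j\|_1$ tends to zero as $|j|\to\infty$. Let $b$ be its maximum, attained at $j_*$. The left side of \eqref{eq:besov} is at most $b\sum_{j>-j_0}2^{-\epsilon j}$, so $b\geq c$. Moreover, \eqref{eq:apriori} gives $b\leq C2^{\epsilon j_*}$, so $2^{j_*}\geq c$. Thus $w:=\|\sigma_{j_*}\|_1=b\,2^{(1-\epsilon)j_*}$ lies between $c$ and $Cn$.

We now multiply all points by $2^{j_*}$. This shifts the indices of the components by $j_*$ and preserves their $L^1$-norms. Hence $\|\sigma_0\|_1=w$, and maximality gives $\|\sigma_j\|_1\leq2^{(1-\epsilon)j}w$. By \eqref{eq:apriori} we have $\sigma_{\leq j}=\sum_{i\leq j}\sigma_i$ in $L^1$, which yields the bound on $\sigma_{\leq j}$. Finally,
\begin{align*}
\W(X,Y)=2^{j_*}=(w/b)^{1/(1-\epsilon)}\leq Cw\cdot w^{\epsilon/(1-\epsilon)}\leq Cn^{2\epsilon}w\,.
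\end{align*}
\end{proof}

\section{Counting Points in a Moving Cube}\label{app:cube}

For a function or measure $f$, we define the \emph{local size} $[f]:=\omega*|f|$. Its integral is $\|f\|_1$, which for a measure denotes the total variation. For a kernel or measure $K$ we set $\|K\|_*:=\int(1+|x|)^\nu\,d|K|(x)$. This norm is submultiplicative under convolution. From $\omega(x+y)\leq(1+|y|)^\nu\omega(x)$ we get
\begin{align}\label{eq:local}
[K*f]\leq\|K\|_*\,[f]\quad\text{and}\quad[f](x)\leq(1+|x-z|)^\nu\,[f](z)\,.
\end{align}
We will use two further facts. For a fixed multiplier $M\in C_c^\infty$, the kernels of $M(2^{-j}\cdot)$ are bounded in $\|\cdot\|_*$ uniformly in $j\geq0$. For a fixed Schwartz kernel $K$, we have $|K|\leq C(K)\,\omega$ and thus $|K*f|\leq C(K)[f]$ pointwise.

Let $Q=[-\frac12,\frac12]^d$. For $U\in O(d)$ we consider the integer-valued function
\begin{align*}
h(x):=\sigma(x+UQ)\,,\quad\text{with}\quad\hat h(\xi)=q(U^T\xi)\,\hat\sigma(\xi)\quad\text{and}\quad q(\xi):=\prod_{l=1}^d\frac{2\sin(\xi_l/2)}{\xi_l}\,.
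\end{align*}
Let $\rho:=1/(6\sqrt d)$. We fix a smooth even function $a:\sph\to[0,1]$ that equals one within distance $\rho$ of the vectors $\pm e_1,\dots,\pm e_d$, and that vanishes at distance more than $2\rho$ from all of them. We split $h_j=\hf_j+\he_j$ into a \emph{facet part} and an \emph{edge part} by
\begin{align*}
\widehat{\hf_j}(\xi):=a\big(U^T\xi/|\xi|\big)\,\widehat{h_j}(\xi)\,.
\end{align*}

\begin{lemma}\label{lem:cube}
For all $U\in O(d)$ and $j\geq1$, the following bounds hold pointwise.
\begin{itemize}
\item[(a)] $[\he_j]+2^{-j}[\nabla\he_j]\leq C\,4^{-j}[\sigma_j]$.
\item[(b)] $[\nabla\hf_j]\leq C\,2^j[\hf_j]$ and $[h-h_{\leq j}]\leq C\,2^{-j}[\sigma]$.
\item[(c)] $|\sigma_0(z)|\leq C\int\omega(x-z)(1+|x-z|)^{-\nu}\,|\nabla h_{\leq j}(x)|\,dx$.
\item[(d)] $|\nabla h_{\leq j}|+|\nabla^2h_{\leq j}|\leq C(j)\,[\sigma_{\leq j}]$.
\end{itemize}
Only the constant in (d) depends on $j$.
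\end{lemma}
\begin{proof}
Since $\omega$ and $\chi$ are radial, we may assume that $U$ is the identity.

(a) Let $\theta$ lie in the support of $1-a$, and let $\theta_k$ be a coordinate of largest modulus. Then $\rho^2\leq2(1-|\theta_k|)\leq2\sum_{l\neq k}\theta_l^2$. Hence two coordinates of $\theta$ exceed $\rho/(2\sqrt d)$ in modulus. A smooth partition of unity gives $1-a=\sum_{k<l}a_{kl}$, where $|\theta_k|,|\theta_l|\geq c$ on the support of $a_{kl}$. Therefore
\begin{align*}
M_{kl}(\xi):=\frac{\tilde\psi(\xi)\,a_{kl}(\xi/|\xi|)}{\xi_k\xi_l}\in C_c^\infty(\rr^d)
\quad\text{and}\quad
\widehat{\he_j}(\xi)=4^{-j}\sum_{k<l}M_{kl}(2^{-j}\xi)\,\big(\xi_k\xi_l\,q(\xi)\big)\,\widehat{\sigma_j}(\xi)\,.
\end{align*}
The factor $\xi_k\xi_l\,q(\xi)$ is the Fourier transform of $-\partial_k\partial_l1_Q$, a measure on $Q$ of total variation four. The bound on $[\he_j]$ follows from \eqref{eq:local}. A partial derivative multiplies $M_{kl}$ by a coordinate function and contributes a factor $2^j$.

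(b) The first bound follows from $\nabla\hf_j=(\nabla\varphi_{j+1})*\hf_j$. For the second, note that $\|1_Q-1_Q(\cdot-y)\|_*\leq C|y|(1+|y|)^\nu$. Integrating against $\varphi_j(y)\,dy$ gives $\|1_Q-1_Q*\varphi_j\|_*\leq C2^{-j}$, and we apply \eqref{eq:local}.

(c) On the support of $\psi$ we have $1/2\leq|\xi|\leq2$. There $q$ does not vanish and $\chi(2^{-j}\xi)=1$. Hence $\sigma_0=\sum_lK_l*\partial_lh_{\leq j}$, where
\begin{align*}
\widehat{K_l}(\xi)=\frac{\psi(\xi)\,\xi_l}{i|\xi|^2q(\xi)}\,.
\end{align*}
The kernels $K_l$ are Schwartz functions and do not depend on $j$.

(d) We have $h_{\leq j}=(1_Q*\varphi_{j+1})*\sigma_{\leq j}$, and all derivatives of $1_Q*\varphi_{j+1}$ are Schwartz functions.
\end{proof}

The facet part is controlled by halfspaces that are nearly parallel to the facets. This is a localized form of the average decay estimate for polytopes in \cite{BCT97}.

\begin{lemma}\label{lem:facets}
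For all $z\in\rr^d$ we have $|\sigma_0(z)|\leq C\,\eta(z,\sph)$. Moreover, let $V\in O(d)$, and let $U$ follow the Haar measure conditioned on $\|U-V\|_{\mathrm{op}}\leq\rho$. Then, for $j\geq1$,
\begin{align*}
\mathbb{E}_U\,[\hf_j](z)\leq C\,j^{d-1}\,\eta(z,\Gamma_V)\,.
\end{align*}
\end{lemma}
\begin{proof}
Let $M\in C_c^\infty(\rr^d\setminus\{0\})$ and $\hat f=M\hat\sigma$. Fourier inversion in polar coordinates and \eqref{eq:slice} give
\begin{align*}
f(x)=C(d)\int_{\sph}(K_\theta*D_\theta)(\ip{\theta}{x})\,d\theta\,,\quad\text{where}\quad\widehat{K_\theta}(s)=is^dM(s\theta)\,1_{\{s>0\}}\,.
\end{align*}
The function $x\mapsto D_\theta(\ip{\theta}{x})$ has local size $(\omega_1*|D_\theta|)(\ip{\theta}{z})$ at $z$. Convolving $D_\theta$ with $K_\theta$ amounts to convolving this function with a measure on the line $\rr\theta$. Thus \eqref{eq:local} yields
\begin{align}\label{eq:polar}
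[f](z)\leq C\int_{\sph}\|K_\theta\|_*\,\big(\omega_1*|D_\theta|\big)(\ip{\theta}{z})\,d\theta\,.
\end{align}
With $M=\psi$ and $|\sigma_0|=|\varphi_1*\sigma_0|\leq C[\sigma_0]$, we obtain the first claim.

For $f=\hf_j$ we write $\mu=U^T\theta$. The powers of $s$ cancel, so that
\begin{align*}
\widehat{K_\theta}(s)=i\,a(\mu)\,\psi(2^{-j}s\theta)\,1_{\{s>0\}}\prod_{l=1}^d\frac{2\sin(s\mu_l/2)}{\mu_l}\,.
\end{align*}
The $l$-th factor is the Fourier transform of a measure on $[-\frac12,\frac12]$ of total variation $2/|\mu_l|$. It also equals $s$ times the Fourier transform of a probability measure on this interval. We use the first description if $|\mu_l|\geq2^{-j}$, and the second otherwise. For $0\leq k\leq d$, the kernel of $s^k\psi(2^{-j}s\theta)1_{\{s>0\}}$ has norm $\|\cdot\|_*$ at most $C2^{jk}$. Therefore
\begin{align*}
\|K_\theta\|_*\leq C\,a(\mu)\prod_{l=1}^d\min\big(2^j,|\mu_l|^{-1}\big)\,.
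\end{align*}
If $a(\mu)\neq0$, then $\theta$ lies within $2\rho$ of a column of $\pm U$. It thus lies within $3\rho$ of a column of $\pm V$, that is, in $\Gamma_V$.

The conditioning event has a positive Haar measure that depends only on $d$. Under the Haar measure, $\mu$ is uniform on $\sph$. We split the sphere according to the coordinate of largest modulus and its sign, and parametrize each piece by the other $d-1$ coordinates. This gives
\begin{align*}
\mathbb{E}_U\|K_\theta\|_*\leq C\,1_{\Gamma_V}(\theta)\left(\int_{-1}^1\min\big(2^j,|t|^{-1}\big)\,dt\right)^{d-1}\leq C\,j^{d-1}\,1_{\Gamma_V}(\theta)\,.
\end{align*}
Inserting this into \eqref{eq:polar} proves the second claim.
\end{proof}

\section{Visibility through Integrality}\label{app:integrality}

We first show that a function with a nearly constant gradient cannot stay close to the integers. We write $A_rf(x)$ for the average of $|f|$ over the ball $B(x,r)$.

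\begin{lemma}\label{lem:rounding}
There is a constant $\gamma=\gamma(d)>0$ with the following property. Let $H:\rr^d\to\rr$ be continuously differentiable, and let $v\neq0$ satisfy $A_r(\nabla H-v)(x)\leq2\gamma|v|$. Then
\begin{align*}
A_r\big(\dist(H,\zz)\big)(x)\geq\gamma\min(1,r|v|)\,.
\end{align*}
\end{lemma}
\begin{proof}
Let $\ell=r|v|$. The ball contains a cylinder of length $r$ and radius $r/2$ with axis parallel to $v$, which fills a fixed fraction of its volume. We foliate the cylinder by segments $S$ parallel to $v$, and write $H'$ for the derivative in the direction $v/|v|$. If $\gamma$ is small, Markov's inequality shows that at least half of the segments satisfy
\begin{align*}
\int_S\big|H'-|v|\big|\leq\frac{\ell}{64}\,.
\end{align*}
Fix such a segment, and let $\delta$ be the average of $\dist(H,\zz)$ on it. The oscillation of $H$ on $S$ is at most $2\ell$. Hence, on $S$,
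\begin{align*}
\dist(H,\zz)\leq\min(1/2,\delta+2\ell)\leq\delta+2\min(1,\ell)\,.
\end{align*}
Between the endpoints of $S$, the function $H$ increases by at least $\ell/2$. The integral of $\dist(\cdot,\zz)$ over an interval of length $t$ is at least $t^2/4$ for $t\leq1$, and at least $t/8$ for $t\geq1$. By substitution we obtain
\begin{align*}
\frac{\ell\min(1,\ell)}{16}\leq\int_S\dist(H,\zz)\,H'\leq\ell\delta+\frac{\ell}{64}\big(\delta+2\min(1,\ell)\big)\,.
\end{align*}
It follows that $\delta\geq\min(1,\ell)/64$. We integrate over these segments and decrease $\gamma$ if necessary.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:visible}]
The first inequality is contained in Lemma~\ref{lem:facets}. For the second, we choose constants $\tau,k,b,R,r,\lambda$ in this order. All of them depend only on $d$ and $\epsilon$. The value of $\tau$ is specified in \eqref{eq:tau}, in terms of constants that do not depend on any of these choices.

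\medskip\noindent\textbf{Construction of $\Omega$.}
Choose $k\geq1$ with $\sum_{j>k}2^{-\epsilon j}\leq\tau/8$. By Lemma~\ref{lem:scale} there is a constant $b$ with $\|\sigma_{\leq k}\|_1\leq bw/8$ and $2\leq bw/8$. Let $\Omega$ be the set of all $z$ within distance $r_0$ of the support of $\sigma$ that satisfy
\begin{align}\label{eq:regular}
\sum_{j>k}2^{-j}[\sigma_j](z)\leq\tau|\sigma_0(z)|\,,\qquad[\sigma_{\leq k}](z)\leq b\,|\sigma_0(z)|\,,\qquad[\sigma](z)\leq bn\,|\sigma_0(z)|\,.
\end{align}
The three left sides have integrals at most $\tau w/8$, $bw/8$ and $2n\leq bnw/8$. Hence, on the set where any given one of the inequalities fails, $|\sigma_0|$ has integral at most $w/8$.

Since $|\sigma_0|\leq C[\sigma]$, the points at distance more than $r_0$ from the support contribute at most $Cn\int_{|x|>r_0}\omega\leq Cn\,r_0^{-d/\epsilon}$ to the integral of $|\sigma_0|$. As $w\geq c$, this is at most $w/8$ for a suitable $r_0=Cn^{\epsilon/d}$. Thus $\int_\Omega|\sigma_0|\geq w/2$ and $\mathrm{vol}(\Omega)\leq Cnr_0^d\leq Cn^{1+\epsilon}$.

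\medskip\noindent\textbf{Reduction to the facet part.}
Fix $z\in\Omega$. We write $P=|\sigma_0(z)|$, $P_-=\min(1,P)$ and $P_+=\max(1,P)$, so that $P=P_-P_+$ and $0<P\leq Cn$. For a constant $\lambda\geq\max(2^k,1/\tau)$, we define integers $I$ and $J$ by
\begin{align*}
\lambda P_+\leq2^I<2\lambda P_+\quad\text{and}\quad J=I+\lceil\log_2n\rceil\,.
\end{align*}
Then $k\leq I\leq J\leq C(\lambda)\ln n$. We claim that, if $\lambda$ is large enough, every $U\in O(d)$ satisfies
\begin{align}\label{eq:claim}
\beta:=\sum_{k<j\leq J}[\hf_j](z)>\frac{P_-}{\lambda^2}\,.
\end{align}
By Lemma~\ref{lem:facets}, averaging \eqref{eq:claim} over $U$ near $V$ gives $CJ^d\eta(z,\Gamma_V)\geq P_-/\lambda^2$, which is the assertion. We therefore assume that \eqref{eq:claim} fails for some $U$ and derive a contradiction. We set
\begin{align*}
G:=h_{\leq k}\,,\qquad H:=h_{\leq I}\,,\qquad E:=H-G=\sum_{k<j\leq I}\big(\hf_j+\he_j\big)\,.
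\end{align*}
These functions are real and smooth.

\medskip\noindent\textbf{(1) $H$ is close to $h$, and $\nabla H$ is close to $\nabla G$.}
Lemma~\ref{lem:cube}(a), (b) and \eqref{eq:regular} give
\begin{align}\label{eq:gradE}
[\nabla E](z)\leq C\sum_{j>k}2^{-j}[\sigma_j](z)+C\,2^I\beta\leq C_1\big(\tau+\lambda^{-1}\big)P\leq2C_1\tau P\,.
\end{align}
Here $C_1$ depends only on the constants in Lemma~\ref{lem:cube}(a), (b). In the same way, using $2^{-I}P\leq P_-/\lambda$ and $2^{-J}n\leq2^{-I}$, we get
\begin{align}\label{eq:close}
[h-H](z)\leq\beta+C\,2^{-I}\sum_{j>I}2^{-j}[\sigma_j](z)+C\,2^{-J}[\sigma](z)\leq C_2\,\frac{P_-}{\lambda}\,,
\end{align}
where $C_2$ does not depend on $\lambda$.

\medskip\noindent\textbf{(2) $G$ has a slope near $z$.}
Lemma~\ref{lem:cube}(d), \eqref{eq:local} and \eqref{eq:regular} imply
\begin{align}\label{eq:smooth}
|\nabla G(x)|+|\nabla^2G(x)|\leq C(k)\,b\,(1+|x-z|)^\nu P\,.
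\end{align}
We apply Lemma~\ref{lem:cube}(c) with $j=k$. By \eqref{eq:smooth}, the region $|x-z|>R$ contributes at most $C(k)\,bP\int_{|x|>R}\omega$ to the right side. We choose $R$ such that this is at most $P/2$. Then
\begin{align}\label{eq:slope}
\int_{B(z,R)}\omega(x-z)\,|\nabla G(x)|\,dx\geq c_1P\,,
\end{align}
where $c_1$ depends only on the constant in Lemma~\ref{lem:cube}(c). With $\gamma$ from Lemma~\ref{lem:rounding}, our choice of $\tau$ is
\begin{align}\label{eq:tau}
\tau:=\frac{\gamma c_1}{2^{\nu+3}C_1}\,.
\end{align}
By \eqref{eq:smooth} there is a constant $r\in(0,1]$ such that $r|\nabla^2G|\leq\gamma c_1P/4$ on $B(z,R+1)$.

\medskip\noindent\textbf{(3) Contradiction to integrality.}
By \eqref{eq:local}, \eqref{eq:gradE} and \eqref{eq:tau} we have
\begin{align*}
\int\omega(x-z)\Big(\gamma^{-1}A_r(\nabla E)(x)+\frac{c_1P}{4}\Big)dx\leq\frac{2^\nu}{\gamma}[\nabla E](z)+\frac{c_1P}4\leq\frac{c_1P}2\,.
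\end{align*}
Comparing with \eqref{eq:slope}, we find a point $x\in B(z,R)$ at which $v:=\nabla G(x)$ satisfies
\begin{align*}
|v|\geq\frac{c_1P}4\quad\text{and}\quad A_r(\nabla E)(x)\leq\gamma|v|\,.
\end{align*}
By the choice of $r$ we have $|\nabla G-v|\leq\gamma|v|$ on $B(x,r)$. Hence Lemma~\ref{lem:rounding} applies to $H=G+E$. Since $h$ takes integer values, $|h-H|\geq\dist(H,\zz)$, and therefore
\begin{align*}
A_r(h-H)(x)\geq\gamma\min\big(1,rc_1P/4\big)\,.
\end{align*}
The weight $\omega(\cdot-z)$ is bounded below by a constant on $B(z,R+1)$. It follows that $[h-H](z)\geq c_2P_-$, where $c_2>0$ does not depend on $\lambda$. For $\lambda>C_2/c_2$ this contradicts \eqref{eq:close}, which proves \eqref{eq:claim}.
\end{proof}

\section{Transversal Families of Hyperplanes}\label{app:transversal}

\begin{proof}[Proof of Lemma~\ref{lem:transversal}]
Let $c_0:=(2\sqrt d)^{1-d}$. We partition $\sph$ into $N=N(d)$ Borel cells. Their diameter is chosen so small that the determinant of $d$ unit vectors changes by at most $c_0/2$ when each vector moves within its cell.

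Fix $z\in\Omega$ and let $P=|\sigma_0(z)|$. By Lemma~\ref{lem:visible}, some cell $\Gamma_1$ satisfies $\eta(z,\Gamma_1)\geq cP$, and we pick $\vartheta_1\in\Gamma_1$. Suppose that $\vartheta_1,\dots,\vartheta_l$ have been chosen for some $l<d$. Take a unit vector $u$ orthogonal to all of them, and a matrix $V\in O(d)$ with $V^Tu=d^{-1/2}(1,\dots,1)$. Every $\theta\in\Gamma_V$ then satisfies $|\ip{\theta}{u}|\geq1/(2\sqrt d)$. By Lemma~\ref{lem:visible}, some cell $\Gamma_{l+1}$ that meets $\Gamma_V$ satisfies
\begin{align*}
\eta(z,\Gamma_{l+1})\geq\frac{\eta(z,\Gamma_V)}{N}\geq\frac{c\min(1,P)}{(\ln n)^d}\,.
\end{align*}
We pick $\vartheta_{l+1}\in\Gamma_{l+1}\cap\Gamma_V$. Its distance to the span of the previous vectors is at least $1/(2\sqrt d)$.

In the end $|\det(\vartheta_1,\dots,\vartheta_d)|\geq c_0$. Hence $\Gamma_1\times\dots\times\Gamma_d$ is contained in
\begin{align*}
\mathcal T:=\big\{(\theta_1,\dots,\theta_d)\in(\sph)^d\,:\,|\det(\theta_1,\dots,\theta_d)|\geq c_0/2\big\}\,,
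\end{align*}
which does not depend on $z$. Multiplying the $d$ lower bounds gives
\begin{align*}
P\min(1,P)^{d-1}\leq C(\ln n)^{d(d-1)}\int_{\mathcal T}\prod_{l=1}^d\big(\omega_1*|D_{\theta_l}|\big)(\ip{\theta_l}{z})\,d\theta_1\cdots d\theta_d\,.
\end{align*}
For a fixed tuple in $\mathcal T$, the substitution $t_l=\ip{\theta_l}{z}$ and \eqref{eq:discrepancy} show that
\begin{align*}
\int_{\rr^d}\prod_{l=1}^d\big(\omega_1*|D_{\theta_l}|\big)(\ip{\theta_l}{z})\,dz\leq\frac{2}{c_0}\prod_{l=1}^d\W_{\theta_l}(X,Y)\,.
\end{align*}
The claim follows by integrating over $z\in\Omega$ and applying Fubini's theorem.
\end{proof}

\section{The Sliced Distance of a Checkerboard}\label{app:checkerboard}

\begin{proof}[Proof of Lemma~\ref{lem:checkerboard}]
In this proof all constants depend only on $d$. Each of the $L^d/2$ edges of a matching has length at least one, which gives the bound on $\W$.

Since $L$ is even, summing geometric series yields
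\begin{align*}
|\hat\sigma(\xi)|=\prod_{l=1}^dg(\xi_l)\,,\quad\text{where}\quad g(t):=\left|\frac{\sin(Lt/2)}{\cos(t/2)}\right|\,.
\end{align*}
The function $g$ is the modulus of a shifted Dirichlet kernel, so its mean over a period is at most $C\ln L$. For $|t|\leq1$ we have $g(t)\leq C\min(1,L|t|)$. Consequently, for all $j\geq0$,
\begin{align}\label{eq:dirichlet}
\int_{|\xi|\leq1}\frac{|\hat\sigma(\xi)|}{|\xi|^d}\,d\xi\leq C\ln L
\quad\text{and}\quad
\int_{2^j\leq|\xi|\leq2^{j+1}}\frac{|\hat\sigma(\xi)|}{|\xi|^d}\,d\xi\leq C(\ln L)^d\,.
\end{align}

Let $\delta=L^{-d}$, and let $K$ be the triangular probability density on $[-\delta,\delta]$. It satisfies $|\hat K(s)|\leq\min(1,4(\delta s)^{-2})$. The function $D_\theta$ has total variation at most $L^d$, so $\|D_\theta-K*D_\theta\|_1\leq1$. The function $K*D_\theta$ is supported in an interval of length at most $CL$. We bound its supremum by Fourier inversion and use \eqref{eq:slice}, which gives
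\begin{align*}
\W_\theta(X,Y)\leq1+CL\int_0^\infty|\hat\sigma(s\theta)|\,|\hat K(s)|\,\frac{ds}{s}\,.
\end{align*}
Finally, we average over $\theta$ and apply \eqref{eq:dirichlet} to obtain
\begin{align*}
\SW(X,Y)\leq1+CL\Big(\ln L+(\ln L)^d\sum_{j\geq0}\min\big(1,(2^j\delta)^{-2}\big)\Big)\leq CL(\ln L)^{d+1}\,.
\end{align*}
\end{proof}

\end{document}
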